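\documentclass[a4paper,UKenglish]{llncs}
\usepackage{amsmath,amssymb,xspace}

\newcommand\parag[1]{\smallskip\noindent\textbf{#1}}
\newcommand\LTL{\ensuremath{\mathsf{LTL}}\xspace}
\newcommand\MTL{\ensuremath{\mathsf{MTL}}\xspace}
\newcommand\MITL{\ensuremath{\mathsf{MITL}}\xspace}
\newcommand\SMTL{\ensuremath{\textsf{Safety-MTL}}\xspace}
\newcommand\CFMTL{\ensuremath{\textsf{coFlat-MTL}}\xspace}
\newcommand\UMITL{\ensuremath{\mathsf{MITL}^{\mathrm{ns}}[\lozenge_\infty]}\xspace}
\newcommand\OMITL{\ensuremath{\textsf{Open-MITL}^{\mathrm{ns}}[\lozenge_\infty]}\xspace}
\newcommand\CMITL{\ensuremath{\textsf{Closed-MITL}^{\mathrm{ns}}[\lozenge_\infty]}\xspace}
\newcommand\RS{\ensuremath{\mathsf{RS}}\xspace}
\newcommand\IRS{\ensuremath{\mathsf{IRS}}\xspace}
\newcommand\BPRS{\ensuremath{\mathsf{BPrecRS}}\xspace}
\newcommand\BCRS{\ensuremath{\mathsf{BClockRS}}\xspace}
\newcommand\Until{\mathbin{\mathsf U}}
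\newcommand\dUntil{\mathbin{\widetilde{\mathsf U}}}
\newcommand\wF{\overline{\lozenge}}
\newcommand\wG{\overline{\square}}
\newcommand\Next{{\bigcirc}}
\newcommand\Lang{\mathcal L}
\newcommand\Plant{\mathcal P}
\newcommand\Mach{\mathcal S}
\newcommand\Chk{\mathit{Check}}
\newcommand\Tick{\mathit{Tick}}
\newcommand\Nil{\mathit{Nil}}
\newcommand\old{\mathit{old}}
\newcommand\none{\mathit{none}}
\newcommand\last{\mathsf{last}}
\newcommand\lw{\mathsf w}
\newcommand\lr{\mathsf r}
\renewcommand\phi{\varphi}
\renewcommand\leq{\leqslant}
\renewcommand\geq{\geqslant}

\title{One Check Makes Real-time Synthesis Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Brihaye \textit{et al.} proved that reactive synthesis for Metric Interval
Temporal Logic (\MITL) is undecidable on finite and on infinite words. They
showed the same for four weak timed logics, and for controllers with a fixed
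precision or a fixed number of clocks. Their proof uses two kinds of checks
and several encodings of channel machines. We derive all these results from
one reduction, in the same setting (pointwise semantics, games in which the
shorter delay prevails). The environment may stop the play once, at a time $t$
of its choice, and the specification asks that the last message read before
$t$ be the last message written before $t-1$.
\end{abstract}

\section{Introduction}

A real-time program must choose the right actions and the right moments for
them, whatever its environment does. \emph{Reactive synthesis} (\RS) aims at
obtaining such a program automatically. The system is described by a timed
automaton, the \emph{plant}, on which a \emph{controller} and an
\emph{environment} play a game. The question is whether the controller can
enforce a given specification. A natural language for specifications is
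\MITL~\cite{AluFed96}, the fragment of Metric Temporal Logic
(\MTL)~\cite{Koy90} without punctual constraints.

Without time, synthesis from \LTL specifications is decidable~\cite{PnuRos89}.
With time, most results are negative. D'Souza and Madhusudan~\cite{DSoMad02}
prove undecidability for specifications given as timed automata, Bouyer
\textit{et al.}~\cite{BouBoz06} for \MTL, and Doyen \textit{et
al.}~\cite{DoyGee09} for \MITL on infinite words. Later
work~\cite{CleLas20,LasLeh26} treats turn-based games whose winning conditions
are one-clock timed automata.

Our starting point is the work of Brihaye, Esti\'evenart, Geeraerts, Ho,
Monmege and Sznajder~\cite{BriEst16}. They prove that \RS for \MITL is
undecidable on finite words. They then extend the result to controllers
implemented with clocks (\IRS), with a fixed precision (\BPRS) or with a fixed
set of clocks (\BCRS), and to the logics \OMITL, \CMITL, \SMTL and \CFMTL.
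Their basic reduction, from channel machines, has fourteen formulas. These make
the players alternate, and implement one check against invented messages and
another against lost ones. The fragments need a second construction with a
plant, new formulas, and, in the open case, a different encoding of the
channel. This leaves two questions: ($i$)~Are two kinds of checks needed?
($ii$)~Can one encoding serve all the logics?

We show that one check and one encoding are enough. Let $W(t)$ and $R(t)$ be
the last message written and the last message read before time $t$. If
consecutive messages are always different, the single equation
\[
  R(t)=W(t-1)\quad\text{for all } t
\]
describes a perfect channel, because equal step functions have the same jumps.
It excludes lost messages, invented messages, and a controller that stops while
a message is pending. The environment supplies the quantifier on $t$ by
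interrupting the play, so the players need not alternate. The specification
tests only one instance of the equation. It has a single timed subformula, and
simple substitutions take it into each of the four fragments.

This gives Theorems~1--3 of~\cite{BriEst16} in full: for the four problems, on
finite and infinite words, and for desired and undesired behaviours. We also
recover their results without a plant. We use their game, in which the shorter
delay prevails, and make no claim about the variant
of~\cite{DSoMad02,BouBoz06} in which a slower environment may pre-empt the
controller. The only external result we need is the classical recursive
inseparability theorem, in its form for two-counter machines.

Several ingredients come from earlier work. Reading a message one time unit
after writing it is the encoding of Ouaknine and Worrell~\cite{OuaWor07}.
Checks triggered by the environment appear in~\cite{BouBoz06}. Measuring the
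distance to a unique check with non-punctual modalities is the idea
of~\cite{BriEst16}. It is also well known that exact copying becomes
expressible when punctual formulas are evaluated at all instants and not only
at events~\cite{AluFed96,OuaWor08}. Our contribution is to obtain this effect
from the environment's choice of a single instant.

\section{Timed specifications and their synthesis problems}

We recall the setting of~\cite{BriEst16}. A \emph{timed word} over a finite
alphabet $\Sigma$ is a finite or infinite sequence
$(a_0,\tau_0)(a_1,\tau_1)\cdots$ of letters with non-decreasing, non-negative
real time stamps.\footnote{Time is not required to diverge. This is immaterial
for Theorems~\ref{thm:mitl}--\ref{thm:safety}, where the losing outcomes can be
padded with one idle action per time unit.}

\parag{Timed logics.}
Formulas of \MTL are built from $\top$ and the letters by Boolean connectives
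and modalities $\Until_I$, where $I$ is an interval with endpoints in
$\mathbb N\cup\{\infty\}$. We omit $I$ when it is $[0,\infty)$. The formula
$\phi\Until_I\psi$ holds at position $i$ if $\psi$ holds at some $j>i$ with
$\tau_j-\tau_i\in I$, and $\phi$ holds strictly between $i$ and $j$. A word
satisfies a formula if its first position does. We write
\[
 \Next_I\phi=\bot\Until_I\phi,\quad
 \lozenge_I\phi=\top\Until_I\phi,\quad
 \phi\dUntil_I\psi=\neg(\neg\phi\Until_I\neg\psi).
\]
The non-strict modality $\wF_I\phi$ is $\phi\vee\lozenge_I\phi$ if $0\in I$,
and $\lozenge_I\phi$ otherwise. Its dual is $\wG_I\phi=\neg\wF_I\neg\phi$. The
following fragments are defined on negation normal forms.
\begin{itemize}
\item \MITL forbids singular intervals. Its fragment \UMITL has only the
  modalities $\wF_I$ and $\wG_I$ with $I$ unbounded.
\item \OMITL further restricts these to $\wF$, $\wF_{>c}$ and $\wG_{\geq c}$.
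  The negations of its formulas make up \CMITL, whose modalities are $\wG$,
  $\wG_{>c}$ and $\wF_{\geq c}$. Both logics contain $\wF$ and $\wG$.
\item \SMTL~\cite{OuaWor07} requires $I$ to be bounded in every $\Until_I$.
\item \CFMTL~\cite{BouMar07} requires, for unbounded $I$, that the right
  argument of $\Until_I$ and the left argument of $\dUntil_I$ be \LTL formulas.
\end{itemize}

\parag{Games on a plant.}
A \emph{symbolic transition system} (STS) is a timed automaton~\cite{AluDil94}
that may have infinitely many locations. It has finitely many clocks and
guards, and guards compare clocks with rational constants. It is
\emph{time-deterministic} if distinct transitions with the same source and
letter have disjoint guards.\footnote{In~\cite{BriEst16} guards are atomic. Any
guard can be split into atomic ones.} A \emph{plant} $\Plant$ is a
time-deterministic timed automaton in which some action is always enabled after
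some delay. Its language $\Lang(\Plant)$ is defined by final locations, read as
a B\"uchi condition on infinite words.

The alphabet is split into the actions $\Sigma_C$ of the controller and the
actions $\Sigma_E$ of the environment. In each round, each player proposes a
delay and one of its actions, as allowed by the plant. The proposal with the
shorter delay is performed, and in case of a tie either may be. The controller
may also propose nothing, in which case the environment's proposal is
performed. A \emph{strategy} chooses the controller's proposal from the word
played so far, and its \emph{outcomes} are the words that can result. It
\emph{wins} if all its non-empty outcomes in $\Lang(\Plant)$ satisfy the
specification (for \emph{desired} behaviours), or if all of them violate it
(for \emph{undesired} behaviours). Given a plant and a specification, \RS asks
whether some strategy wins.

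\parag{Restricted controllers.}
A time-deterministic STS acts as a controller by reading the play and offering
all the timed actions of $\Sigma_C$ that both it and the plant enable. Any of
these may serve as its proposal. If it cannot read the play, every continuation
accepted by the plant counts as an outcome. \IRS asks whether some such
controller wins. In \BCRS its set of clocks is part of the input. In \BPRS its
\emph{precision} $(m,K)$ is part of the input: its constants must belong to
$\{0,\frac1m,\dots,\frac Km\}$. A winning controller gives a winning strategy,
which picks one of the offers whenever there is one and otherwise proposes
nothing.

For a logic $\mathsf L$ we write $\RS^b_s(\mathsf L)$, and likewise for the
other three problems. Here $b\in\{\star,\omega\}$ selects finite or infinite
words, and $s\in\{d,u\}$ selects desired or undesired behaviours.

\section{All four problems are undecidable}

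We associate a plant with each channel machine and analyse the resulting game
once, with no reference to a logic. It then remains to express its winning
condition in each fragment.

\parag{Channel machines.}
A \emph{channel machine}~\cite{Brand83} is a tuple
$\Mach=\langle S,s_0,M,m_0,\Delta\rangle$ with finite sets $S$ of states and
$M$ of messages, and transitions
$\Delta\subseteq S\times\{m!,m?\mid m\in M\}\times S$. A \emph{computation}
starts in $s_0$ with the single message $m_0$ in the channel. A write $m!$
appends $m$ to the channel. A read $m?$ requires $m$ at the head of the channel
and removes it. We call $\Mach$
\begin{itemize}
\item \emph{draining} if some computation empties the channel;
\item \emph{jamming} if no computation empties the channel and none is
  infinite.
\end{itemize}

We want the states to remember the last messages written and read, and
consecutive messages to differ. A machine is \emph{normal} if no transition
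enters $s_0$ and it comes with maps $\lw\colon S\to M$ and
$\lr\colon S\to M\uplus\{\none\}$ such that $\lw(s_0)=m_0$, $\lr(s_0)=\none$,
and
\begin{align*}
 (s,m!,s')\in\Delta &\implies \lw(s)\neq\lw(s')=m \text{ and } \lr(s')=\lr(s),\\
 (s,m?,s')\in\Delta &\implies \lr(s)\neq\lr(s')=m \text{ and } \lw(s')=\lw(s).
\end{align*}
A transition is then determined by its endpoints, and we write it $s\to s'$.
The next statement follows from the usual simulation of counters by a queue
(see Appendix~\ref{app:machines}).

\begin{proposition}\label{prop:machines}
No decidable set of normal channel machines contains all the draining ones and
none of the jamming ones.
\end{proposition}

\parag{The game.}
Fix a normal machine $\Mach$. Let $\Sigma_C=S\setminus\{s_0\}$ and
$\Sigma_E=\{s_0,\Chk,\Tick,\Nil\}$. The plant $\Plant$ has one clock $x$. Its
locations are the states of $\Mach$, an initial location $q_0$, and a location
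$q_f$ which is the only final one. Its transitions are
\begin{gather*}
 q_0\xrightarrow{s_0,\ x:=0}s_0,\qquad
 s\xrightarrow{s',\ x>0,\ x:=0}s'\quad(\text{for } s\to s'),\\
 s\xrightarrow{\Chk,\ x>0,\ x:=0}q_f\quad(\text{for } s\in S),\qquad
 q_f\xrightarrow{\Tick,\ x<1}q_f,\qquad
 q_f\xrightarrow{\Nil}q_f.
\end{gather*}
So the environment starts the play, and the controller follows transitions of
$\Mach$ until the environment interrupts it. From then on only the environment
moves. The action $\Nil$ is padding, and $\Tick$ is needed only for the open
formula in Theorem~\ref{thm:open}.

A \emph{run} is a finite or infinite word
$\rho=(s_0,\tau_0)(s_1,\tau_1)\cdots$ with $s_i\to s_{i+1}$ and
$\tau_i<\tau_{i+1}$. For $i\geq1$, its \emph{step} $i$ is the write or read
$s_{i-1}\to s_i$, performed at time $\tau_i$. Step $0$ counts as the write of
$m_0$ at time $\tau_0$. A run ignores the contents of the channel, so it need
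not be a computation. Define
\[
 W(t)=\lw(s_i),\qquad R(t)=\lr(s_i),\qquad
 \text{where $i$ is the last index with $\tau_i<t$,}
\]
and $W(t)=R(t)=\none$ for $t\leq\tau_0$. For an infinite run we consider only
$t<\sup_i\tau_i$. These are left-continuous step functions. By normality,
\emph{$W$ jumps exactly at the writes and $R$ exactly at the reads, each time
to the message concerned.}

Every word of $\Lang(\Plant)$ consists of a finite run, a single event
$(\Chk,t)$ strictly after it, and a tail of $\Tick$ and $\Nil$ events. We say
that the check \emph{succeeds} if
\begin{equation}\label{eq:check}
 R(t)=W(t-1).
\end{equation}
It is \emph{generic} if no step of the run occurs at time $t-1$.

\begin{proposition}\label{prop:game}
\begin{enumerate}
\item[(i)] If $\Mach$ is jamming, every strategy has an outcome ending with a
  generic check that fails.
\item[(ii)] If $\Mach$ is draining, there are two controllers with finitely
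  many locations, one with a single clock and one with precision $(1,1)$, in
  whose outcomes every check succeeds.
\end{enumerate}
\end{proposition}

\begin{proof}
($i$) Suppose that all generic checks succeed against some strategy. Let the
environment play $(s_0,0)$ and then, for as long as the controller makes
proposals, propose $\Chk$ with a longer delay. This produces a run $\rho$. Put
$T=\sup_i\tau_i$ if $\rho$ is infinite, and $T=\infty$ if it is finite. In both
cases all steps occur strictly before $T$.

Take $t\in(0,T)$. The environment can follow $\rho$ up to the last step before
$t$ and then play $\Chk$ at time $t$, since the controller's next proposal, if
any, is for time $t$ or later. Hence $\rho$ satisfies~\eqref{eq:check} at every
$t\in(0,T)$ that is not of the form $\tau_i+1$. By left-continuity it
satisfies~\eqref{eq:check} on all of $(0,T)$. The two sides therefore have the
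same jumps: for $t\in(0,T)$ and $m\in M$,
\begin{equation}\label{eq:match}
 \rho\text{ reads $m$ at time $t$}\iff\rho\text{ writes $m$ at time $t-1$}.
\end{equation}
So the $k$-th read, if there is one, comes after the $k$-th write and carries
the same message. This means that $\rho$ is a computation. As $\Mach$ is
jamming, $\rho$ is finite, and so $T=\infty$. But then~\eqref{eq:match} says
that every message written is also read. Thus $\rho$ empties the channel, a
contradiction.

($ii$) Take a computation $s_0\to\dots\to s_N$ whose channel is empty for the
first time after step $N$. For $i<N$, let $h(i)\leq i$ be the step that wrote
the message at the head of the channel after step $i$. The controller waits for
$s_0$, plays $s_1,\dots,s_N$, and then proposes nothing. It chooses the times
so that
\begin{equation}\label{eq:timing}
\begin{cases}
 \tau_{i+1}=\tau_{h(i)}+1 & \text{if step $i+1$ is a read,}\\
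 \tau_i<\tau_{i+1}<\tau_{h(i)}+1 & \text{if step $i+1$ is a write.}
\end{cases}
\end{equation}
This is always possible with a positive delay, because $\tau_i<\tau_{h(i)}+1$
for all $i<N$. Indeed, this holds for $i=0$. It is preserved by a write, where
$h(i+1)=h(i)$, and by a read, where $h(i+1)>h(i)$.

Suppose that step $i$ is followed by a check at time $t$. Then $t>\tau_i$, so
the messages already read were written no later than $\tau_i-1<t-1$. If the
channel is not empty, the check comes no later than a proposal of the
controller, so $t\leq\tau_{h(i)}+1$. The messages still in the channel were
therefore written at time $t-1$ or later. Hence the messages written before
$t-1$ are exactly those read before $t$, and the check succeeds.

To implement this behaviour, take a chain of locations reading
$s_0s_1\cdots s_N$. All other environment actions lead to a sink, which loops
on $\Sigma_E$. For precision $(1,1)$, reset a clock $z_i$ at step $i$. Guard
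step $i+1$ by $z_{h(i)}=1$ if it is a read, and by $z_i>0\wedge z_{h(i)}<1$ if
it is a write. For a single clock $z$, fix a rational solution
of~\eqref{eq:timing}, reset $z$ at every step, and guard step $i+1$ by
$z=\tau_{i+1}-\tau_i$. Every offer of either controller
obeys~\eqref{eq:timing}.\qed
\end{proof}

Call a formula $\phi$ \emph{faithful} if the following hold, both on finite and
on infinite words.
\begin{itemize}
\item[\textsf{F1}] Every word of $\Lang(\Plant)$ whose check succeeds satisfies
  $\phi$.
\item[\textsf{F2}] Every finite run followed by a generic check that fails is a
  prefix of a word of $\Lang(\Plant)$ that violates $\phi$.
\end{itemize}

\begin{corollary}\label{cor:faithful}
Suppose that from each normal machine one can compute a formula of $\mathsf L$
that is faithful (respectively, whose negation is faithful). Then \RS, \IRS,
\BPRS and \BCRS are undecidable for $\mathsf L$ with desired (respectively,
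undesired) behaviours, on finite and on infinite words. This holds already with
precision $(1,1)$ in \BPRS and with one clock in \BCRS.
\end{corollary}

\begin{proof}
If $\Mach$ is draining, all four problems have a positive answer by
Proposition~\ref{prop:game}($ii$) and \textsf{F1}. If $\Mach$ is jamming, no
strategy wins, by Proposition~\ref{prop:game}($i$) and \textsf{F2}, since the
environment alone decides what follows the check. All four answers are then
negative. An algorithm for any of the problems would thus contradict
Proposition~\ref{prop:machines}.\qed
\end{proof}

\parag{Synthesis for \MITL.}
If $\alpha$ holds at finitely many positions, the formula
\[
 \last(\alpha,\beta)=\wF\big(\alpha\wedge\wG(\alpha\Rightarrow\beta)\big)
\]
says that there is a last such position and that $\beta$ holds there. Let
\[
 \phi_S=\bigvee_{s\in S}s,\qquad
 \phi^{\lr}_m=\bigvee_{\lr(s)=m}s,\qquad
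 \phi^{\lw}_m=\bigvee_{\lw(s)=m}s,\qquad
 \old=\wF_{>1}\Chk.
\]
The whole specification is
\[
 \Omega=\bigwedge_{m\in M}
 \big(\last(\phi_S,\phi^{\lr}_m)\Leftrightarrow\last(\old,\phi^{\lw}_m)\big).
\]
In a word of $\Lang(\Plant)$ with its check at time $t$, the formula $\phi_S$
holds exactly at the positions with time stamp less than $t$, and $\old$ at
those with time stamp less than $t-1$. The two sides of the equivalence thus
state $R(t)=m$ and $W(t-1)=m$. As both values lie in $M\uplus\{\none\}$, the
formula $\Omega$ holds if and only if the check succeeds. So $\Omega$ is
faithful, and Corollary~\ref{cor:faithful} applies to $\Omega$ and
$\neg\Omega$.

\begin{theorem}\label{thm:mitl}
For all $b\in\{\star,\omega\}$ and $s\in\{d,u\}$, none of $\RS^b_s$,
$\IRS^b_s$, $\BPRS^b_s$ and $\BCRS^b_s$ is decidable for \MITL.
\end{theorem}

\begin{remark}\label{rem:noplant}
Theorem~\ref{thm:mitl} also holds with the trivial plant, which allows and
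accepts every word. With that plant, the four problems are moreover undecidable
for desired behaviours of the form $\Phi\Rightarrow\Psi$, where $\Phi$ and
$\Psi$ are \SMTL formulas whose intervals all start at $0$ (see
Appendix~\ref{app:noplant}). This recovers the answer given
in~\cite[Remark~1]{BriEst16} to a question of Bulychev \textit{et
al.}~\cite{BulDav14}.
\end{remark}

\parag{The open and closed fragments.}
Put $\Omega$ in negation normal form, treating $\old$ as an atom. The result is
monotone in the literals $\old=\wF_{>1}\Chk$ and $\neg\old=\wG_{>1}\neg\Chk$,
and its other modalities are $\wF$ and $\wG$. Each fragment forbids just one of
these two literals, which we replace:
\begin{itemize}
\item $\Omega_{\mathrm{closed}}\in\CMITL$ has $\wF_{\geq1}\Chk$ in place of
  each unnegated $\old$;
\item $\Omega_{\mathrm{open}}\in\OMITL$ has $\neg\wF_{\geq2}\Tick$ in place of
  each $\neg\old$.
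\end{itemize}

Both formulas are faithful. In a word of $\Lang(\Plant)$, every $\Tick$ comes
less than one time unit after the check. So, at every position,
\begin{equation}\label{eq:chain}
 \wF_{\geq2}\Tick\implies\old\implies\wF_{\geq1}\Chk.
\end{equation}
Both replacements therefore weaken $\Omega$, which gives \textsf{F1}.

For \textsf{F2}, take a run followed by a generic check that fails at time $t$.
Choose $\varepsilon\in(0,1)$ such that no step occurs in
$(t-1-\varepsilon,t-1]$. Append $(\Tick,t+1-\varepsilon)$, followed by $\Nil$
events if an infinite word is wanted. The three formulas in~\eqref{eq:chain}
now hold at the positions whose time stamp is, respectively,
$\leq t-1-\varepsilon$, $<t-1$ and $\leq t-1$. These are the same positions. So
$\Omega_{\mathrm{closed}}$ and $\Omega_{\mathrm{open}}$ have the same value as
$\Omega$ on this word, and are false.

Negation exchanges the two fragments, so $\neg\Omega_{\mathrm{closed}}$ and
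$\neg\Omega_{\mathrm{open}}$ cover undesired behaviours.
Corollary~\ref{cor:faithful} gives:

\begin{theorem}\label{thm:open}
For all $b\in\{\star,\omega\}$ and $s\in\{d,u\}$, none of $\RS^b_s$,
$\IRS^b_s$, $\BPRS^b_s$ and $\BCRS^b_s$ is decidable for \OMITL or for \CMITL.
\end{theorem}

\parag{\SMTL and \CFMTL.}
On $\Lang(\Plant)$, we may rewrite $\old$ as
$\phi_S\wedge\neg\wF_{\leq1}\Chk$, whose only interval is bounded. Each
$\alpha\in\{\phi_S,\old\}$ holds exactly on a prefix of the word, possibly
empty, that ends before the check. Hence, at the first position,
\begin{align*}
 \last(\alpha,\beta)&\ \equiv\
   \alpha\wedge\wG\big((\alpha\wedge\Next\neg\alpha)\Rightarrow\beta\big),\\
 \neg\last(\alpha,\beta)&\ \equiv\
   \wG\big((\alpha\wedge\Next\neg\alpha)\Rightarrow\neg\beta\big).
\end{align*}
In the negation normal forms of the right-hand sides, the only unbounded
modalities come from $\wG\psi=\psi\wedge(\bot\dUntil\psi)$ and
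$\neg\Next\neg\alpha=\top\dUntil\alpha$. Both \SMTL and \CFMTL allow these, and
both are closed under $\wedge$ and $\vee$. Now $\Omega$ and $\neg\Omega$ can be
built by $\wedge$ and $\vee$ from the left-hand sides. Each is thus equivalent
on $\Lang(\Plant)$ to a formula that lies in both logics, and
Corollary~\ref{cor:faithful} applies again.

\begin{theorem}\label{thm:safety}
For all $b\in\{\star,\omega\}$ and $s\in\{d,u\}$, none of $\RS^b_s$,
$\IRS^b_s$, $\BPRS^b_s$ and $\BCRS^b_s$ is decidable for \SMTL or for \CFMTL.
\end{theorem}

\appendix

\section{Proof of Proposition~\ref{prop:machines}}\label{app:machines}

Consider deterministic two-counter machines started with both counters at zero.
An instruction either increments a counter, or branches on whether a counter is
zero and decrements it if it is not. We use the following classical fact:
\emph{no decidable set of such machines contains all those that halt in the
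state \textup{yes} and none of those that halt in the state \textup{no}.} This
is Kleene's theorem that the programs returning $0$ and those returning $1$ are
recursively inseparable~\cite[\S7.7]{Rog67}, combined with Minsky's effective
translation of programs into two-counter machines~\cite[Ch.~14]{Min67}.

We simulate the counters in the folklore way (see~\cite{LarZim25} for a recent
use in timed games). Between instructions, the channel holds one $m_0$ and as
many copies of a message $c_j$ as the value of counter $j$, in any order. An
increment writes $c_j$. A test writes a marker $\$$ and reads messages until it
has read $\$$. It writes each message back at once, except for $\$$ and the
first $c_j$. It then branches on whether it has seen a $c_j$. The channel is
never empty, since it contains $\$$ during a test and $m_0$ at all other times.
In the state yes, the machine reads any message, in a loop. In the state no, it
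has no transition. At most one transition is possible in each configuration. So
the channel machine is draining if the counter machine halts in yes, and
jamming if it halts in no.

To make it normal, tag the messages with an alternating bit, as
in~\cite{BarSca69}. The initial message gets bit $0$. Record in the state the
last tagged message written (initially $(m_0,0)$) and the last one read
(initially $\none$). These records are $\lw$ and $\lr$. A write uses the bit
opposite to that of the previous write. A read demands the bit opposite to that
of the previous read, or $0$ if there was none. Messages leave the channel in
the order they entered it, so this demand is always met, and the computations
are unchanged apart from the tags. Finally, start from a fresh copy of the
initial state, which no transition enters.\qed

\section{Proof of Remark~\ref{rem:noplant}}\label{app:noplant}

Remove $\Tick$ from the alphabet. The plant $\Plant$ then constrains only the
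first letter and pairs of consecutive events. Its constraints on the
environment and on the controller are, respectively,
\begin{align*}
 \Phi&=s_0\wedge\wG\neg\big(\Next s_0\vee\Next_{\leq0}\Chk
   \vee(\neg\phi_S\wedge\Next\Chk)\vee(\phi_S\wedge\Next\Nil)\big),\\
 \Psi_0&=\bigwedge_{s'\in\Sigma_C}\wG\Big(\neg\Next_{\leq0}s'\wedge
   \big(\Next s'\Rightarrow\textstyle\bigvee_{s\to s'}s\big)\Big).
\end{align*}
A non-empty word satisfies $\Phi\wedge\Psi_0$ exactly when $\Plant$ can read
it. Take the trivial plant and the desired specification
$\Phi\Rightarrow\Psi$, where
\[
 \Psi=\Psi_0\wedge(\wG\neg\Chk\vee\Omega).
\]

Let $\Mach$ be draining. The controllers of Proposition~\ref{prop:game}($ii$)
only make offers that $\Plant$ allows. So any of their outcomes that satisfies
$\Phi$ is also an outcome on $\Plant$. It satisfies $\Psi_0$, and it satisfies
$\Omega$ if it contains a check. Both controllers win.

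Let $\Mach$ be jamming, and fix a strategy. Suppose first that, after some
non-empty outcome that $\Plant$ can read, it makes a proposal that $\Plant$
forbids. The environment lets this proposal through, which violates $\Psi_0$
for good. It can then keep $\Phi$ true forever, by proposing $\Chk$ with
delay~$1$ after a letter of $S$, and $\Nil$ after any other letter. So the
strategy loses. Otherwise the strategy obeys $\Plant$ after the opening
$(s_0,0)$, which it cannot prevent. The proof of
Proposition~\ref{prop:game}($i$) then yields a check that fails. This outcome,
padded with $\Nil$ events if necessary, satisfies $\Phi$ and violates $\Psi$.
Proposition~\ref{prop:machines} now gives undecidability of the four problems,
on finite and on infinite words.

To obtain an \MITL formula, write $\Next_{\leq0}\phi$ as
$\Next\phi\wedge\neg\Next_{>0}\phi$. For undesired behaviours, negate that
formula. For the second claim, keep $\Next_{\leq0}$ and use the \SMTL form of
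$\Omega$ from the proof of Theorem~\ref{thm:safety}. Every $\Next$ occurs
negatively in $\Phi$ and $\Psi_0$. So $\Phi$ and $\Psi$ are in \SMTL, and their
only intervals are $[0,0]$, $[0,1]$ and $[0,\infty)$.\qed

\begin{thebibliography}{19}

\bibitem{AluDil94}
R.~Alur and D.~L. Dill.
A theory of timed automata.
\emph{Theor. Comput. Sci.}, 126(2):183--235, 1994.

\bibitem{AluFed96}
R.~Alur, T.~Feder, and T.~A. Henzinger.
The benefits of relaxing punctuality.
\emph{J. ACM}, 43(1):116--146, 1996.

\bibitem{BarSca69}
K.~A. Bartlett, R.~A. Scantlebury, and P.~T. Wilkinson.
A note on reliable full-duplex transmission over half-duplex links.
\emph{Commun. ACM}, 12(5):260--261, 1969.

\bibitem{BouBoz06}
P.~Bouyer, L.~Bozzelli, and F.~Chevalier.
Controller synthesis for MTL specifications.
In \emph{CONCUR'06}, LNCS 4137, pages 450--464. Springer.

\bibitem{BouMar07}
P.~Bouyer, N.~Markey, J.~Ouaknine, and J.~Worrell.
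The cost of punctuality.
In \emph{LICS'07}, pages 109--120. IEEE.

\bibitem{Brand83}
D.~Brand and P.~Zafiropulo.
On communicating finite-state machines.
\emph{J. ACM}, 30(2):323--342, 1983.

\bibitem{BriEst16}
T.~Brihaye, M.~Esti\'evenart, G.~Geeraerts, H.-M. Ho, B.~Monmege, and
N.~Sznajder.
Real-time synthesis is hard!
In \emph{FORMATS'16}, LNCS 9884, pages 105--120. Springer.
Full version: arXiv:1606.07124.

\bibitem{BulDav14}
P.~E. Bulychev, A.~David, K.~G. Larsen, and G.~Li.
Efficient controller synthesis for a fragment of $\mathrm{MTL}_{0,\infty}$.
\emph{Acta Inf.}, 51(3--4):165--192, 2014.

\bibitem{CleLas20}
L.~Clemente, S.~Lasota, and R.~Pi\'orkowski.
Timed games and deterministic separability.
In \emph{ICALP'20}. arXiv:2004.12868.

\bibitem{DoyGee09}
L.~Doyen, G.~Geeraerts, J.-F. Raskin, and J.~Reichert.
Realizability of real-time logics.
In \emph{FORMATS'09}, LNCS 5813. Springer.

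\bibitem{DSoMad02}
D.~D'Souza and P.~Madhusudan.
Timed control synthesis for external specifications.
In \emph{STACS'02}, LNCS 2285. Springer.

\bibitem{Koy90}
R.~Koymans.
Specifying real-time properties with metric temporal logic.
\emph{Real-Time Systems}, 2(4):255--299, 1990.

\bibitem{LarZim25}
K.~G. Larsen and M.~Zimmermann.
You may delay, but time will not: timed games under delayed control.
arXiv:2502.18972, 2025.

\bibitem{LasLeh26}
S.~Lasota, M.~Lehaut, J.~Parreaux, and R.~Pi\'orkowski.
One-clock synthesis problems.
In \emph{STACS'26}, LIPIcs 364. arXiv:2601.04902.

\bibitem{Min67}
M.~L. Minsky.
\emph{Computation: Finite and Infinite Machines}.
Prentice-Hall, 1967.

\bibitem{OuaWor07}
J.~Ouaknine and J.~Worrell.
On the decidability and complexity of metric temporal logic over finite words.
\emph{LMCS}, 3(1), 2007.

\bibitem{OuaWor08}
J.~Ouaknine and J.~Worrell.
Some recent results in metric temporal logic.
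In \emph{FORMATS'08}, LNCS 5215. Springer.

\bibitem{PnuRos89}
A.~Pnueli and R.~Rosner.
On the synthesis of a reactive module.
In \emph{POPL'89}, pages 179--190. ACM.

\bibitem{Rog67}
H.~Rogers, Jr.
\emph{Theory of Recursive Functions and Effective Computability}.
McGraw-Hill, 1967.

\end{thebibliography}
\end{document}
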